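# How much can landscape modification accelerate sampling? Sharp exponents for the Potts model on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landscape modification, as proposed by Choi and Zhang, runs the Metropolis-Hastings chain on a transformed Hamiltonian built from a non-decreasing function $f$, and removes the bias by self-normalization. We ask how fast the best such sampler is, and whether the monotonicity of $f$ costs anything. We study these questions for the low-temperature $q$-state Potts model on $(\mathbb Z/n\mathbb Z)^d$, letting $n\to\infty$ along powers of two and then $q\to\infty$.

First, we show that the best non-decreasing $f$ needs time $q^{(1/d+o(1))n^{d-1}}$.

Next, we take $d=2$. Dropping monotonicity lowers the time from $q^{(1/2+o(1))n}$ to $q^{(1/8+o(1))n}$, and no function of the energy does better. The gain is therefore exactly a fourth root.

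Finally, we prove that in every dimension every function of the energy, multicanonical weights included, needs time exponential in $n^{d-1}$. This order is optimal, and the gain over non-decreasing $f$ is at most a power that does not depend on $d$.

## 1. Introduction

A Metropolis-Hastings (MH) chain with target $\mu\propto e^{-\mathcal H}$ is slow when the modes of $\mu$ are separated by high barriers. Landscape modification [9, 10, 11] lowers the barriers by replacing $\mathcal H$ with $\phi(\mathcal H)$, where $1/\phi'(u)=1+\alpha f((u-c)_+)$ acts as an energy-dependent temperature. Choi and Zhang [11] take $f$ non-decreasing, correct the bias with a self-normalized estimator, and use the Potts model on the torus as one of their examples. Their examples fix $f(x)=x^2$. This leaves open what the best $f$ achieves, and whether the temperature should increase with the energy at all.

For the Potts model with large $q$, Borgs, Chayes and Tetali [7] proved bounds of order $\exp(n^{d-1})$ for the unmodified heat-bath and Swendsen-Wang dynamics. Gheissari and Lubetzky [14] treated the planar critical point for all $q>4$. On the complete graph, tempering [2] and equi-energy sampling [12] are slow, while weights that depend on the colour counts give rapid mixing [2].

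General functions of the energy appear in the multicanonical method of Berg and Neuhaus [1]. Leung and Zia [17] found a barrier between droplet-shaped and strip-shaped domains on a torus. Neuhaus and Hager [19] argued, with numerical support, that such barriers keep multicanonical sampling exponentially slow. We are not aware of a proof of this prediction. The related rigorous work [4] concerns the formation of a droplet in the Ising model. The mechanism behind our lower bounds is the one proposed in [17, 19].

Our contributions are the following.

- **The best non-decreasing $f$.** Its cost is $q^{(1/d+o(1))n^{d-1}}$, and it is attained by a mixture of Gibbs distributions (Theorem 4.1).
- **The best function of the energy in the plane.** Its cost is $q^{(1/8+o(1))n}$. It is attained by an $f$ that meets every requirement of [11] except monotonicity (Theorem 5.2).
- **A barrier that no function of the energy removes.** In every dimension, one set separates the ordered phases and occupies a fraction $\exp(-\Omega(n^{d-1}))$ of each energy level (Theorems 5.1 and 5.3).

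The exponents can be read off as follows. In the plane, each row or column that meets two phases costs a factor $q^{-1/2}$. A disordered region of area $vn^2$ creates $2\sqrt v\,n$ such lines if it is a square, and $n$ if it is a strip. A function of the energy can refund only the smaller of these costs. To turn into a strip, the square must pass through a rectangle that creates $(1+v)n$ such lines, and
$$\min_v\,\big[\,1+v-\min(2\sqrt v,1)\,\big]=\tfrac14 .$$

The results are limited to large $q$, to $n$ a power of two, and to a constant penalty. They concern this family of samplers, since other methods sample the large-$q$ model in polynomial time [6].

Section 2 defines the samplers and the phases. Section 3 proves the two equilibrium estimates used throughout. Section 4 treats non-decreasing $f$, and Section 5 treats arbitrary transformations.

### 1.1. Notations

Let $d\ge2$, $V=(\mathbb Z/n\mathbb Z)^d$, $N=n^d$ and $S=n^{d-1}$. A *line* is a cycle of $n$ vertices parallel to a coordinate axis. The edge boundary of $B\subseteq V$ is $\partial B$.

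We fix $d$ and $\theta>1/d$, then a small $\epsilon>0$, then a large $q$, and finally a large power of two $n$. All statements hold under this order of choices. The letter $C$ denotes constants that depend only on $d$ and $\theta$. From here on, $o(1)$ and $\to$ refer to $n\to\infty$.

## 2. Preliminaries

Let $\mathcal X=\{1,\dots,q\}^V$. An edge *disagrees* if its endpoints have different colours. Write $D(\sigma)$ for the number of such edges, and put
$$v(\sigma)=\frac{D(\sigma)}{dN},\qquad \mu_\beta(\sigma)=\frac{e^{-\beta D(\sigma)}}{Z(\beta)},\qquad b=\frac{\ln q}{d},\qquad J=\theta\ln q .$$
The Hamiltonian is $\mathcal H=JD$ and the target is $\mu=\mu_J$. The phase transition lies near $\beta=b$, so $\theta>1/d$ means low temperature.

### 2.1. Metropolis-Hastings with a transformed Hamiltonian

**Definition 2.1** (Transformed chain). For any $\phi:[0,\infty)\to\mathbb R$, let $\nu\propto e^{-\phi(\mathcal H)}$. The chain $(X_t)_{t\ge0}$ jumps from $\sigma$ to each $\tau$ that differs from it at one vertex, at rate $(qN)^{-1}\min\{1,\nu(\tau)/\nu(\sigma)\}$.

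The transformations of [11] are those that satisfy both parts of the next assumption.

**Assumption 2.1.**

1. $\phi(u)=\int_0^u\frac{ds}{1+\alpha f((s-c)_+)}$, where $\alpha\ge0$, $0\le c\le\max\mathcal H$, and $f$ is differentiable and non-negative with $f(0)=0$.
2. The function $f$ is non-decreasing.

**Definition 2.2** (Estimation time). With $w=\mu/\nu$, the self-normalized estimator is
$$\hat g_t=\frac{\int_0^t w(X_s)g(X_s)\,ds}{\int_0^t w(X_s)\,ds}.$$
Let $t_{est}(\phi)$ be the infimum of all $t$ such that $\mathbb P_\nu(|\hat g_t-\mu(g)|>\frac1{10})\le\frac1{10}$ for every $g:\mathcal X\to[0,1]$.

This is the stationary-start version of the time $t_{conc}$ of [11]. For observables bounded by one we have $t_{conc}(\frac1{10},\frac1{20})\ge t_{est}$, so our lower bounds also hold for $t_{conc}$.

### 2.2. Phases and mixed lines

A vertex has *type* $i\in\{1,\dots,q\}$ if it and all its neighbours have colour $i$. It has *type* $0$ if all its edges disagree. Other vertices have no type.

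A line is *$i$-pure* if at least $(1-\epsilon)n$ of its vertices have type $i$. It is *mixed* if it is not $i$-pure for any $i\in\{0,\dots,q\}$. Define
$$m(\sigma)=\frac{\#\{\text{mixed lines}\}}{S},\qquad a(\sigma)=\frac{\#\{\text{vertices not of type }1\}}{N},$$
and let $G_i$ be the set of configurations in which every line is $i$-pure.

The number $v$ is the average, over vertices, of the fraction of incident edges that disagree. In particular,
$$v(\sigma)\le a(\sigma).\tag{2.1}$$

**Lemma 2.1.**

1. If $0\le\beta\le b-4$, then $\mu_\beta(v\le3/4)\le q(2/e)^{dN}$.
2. If $\beta\ge b+4$, then $\mu_\beta(v\ge1/4)\le(2/e)^{dN}$.
3. If $\beta=\ln^2n$, then $\mu_\beta(D=0)\to1$.

**Proof.** A *cluster* is a maximal connected monochromatic set. Every cluster other than $V$ has at least $2d$ boundary edges, so there are at most $1+D/d$ clusters. Hence at most $qe^{bD}$ configurations have a given set of disagreeing edges.

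There are at most $2^{dN}$ such sets. Item 1 now follows from $Z(\beta)\ge q^Ne^{-\beta dN}$, and item 2 from $Z(\beta)\ge q$. For item 3, the same count gives $\mu_\beta(D\ge1)\le\sum_{k\ge1}(dNe^{b-\beta})^k\to0$. ∎

## 3. Probability bounds in terms of mixed lines

The first estimate says that each mixed line costs a factor $e^{-\beta}$. Its proof refines the chessboard argument of Kotecký and Shlosman [16] so as to retain the sharp constant.

**Theorem 3.1** (Cost of mixed lines). *Uniformly in $\beta\in[b-4,\ln^2n]$:*

1. *$\mu_\beta(m\ge s)\le e^{-(s-\epsilon)\beta S}$ for all $s$.*
2. *$\mu_\beta(G_0\cup\dots\cup G_q)\to1$.*
3. *The probability that more than $\epsilon N$ vertices have no type is at most $e^{-d\beta S}$.*

The second estimate concerns configurations glued from two pure ones. Put $\gamma=4\epsilon$ and $p(B)=|\partial B|/(2S)$. We use the following shapes in the first two coordinates, multiplied by $(\mathbb Z/n\mathbb Z)^{d-2}$. Lengths are in units of $n$, rounded up or down, and $s_0\in[\gamma,\frac14]$.

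| Shape | $p$, up to $C\epsilon$ |
|---|---|
| square of side $s\le1-\gamma$ | $2s$ |
| rectangle $[0,s)\times[0,s_0)$, with $s_0\le s\le1-\gamma$ | $s+s_0$ |
| $[0,1-\gamma)\times[0,s_0)$ with a bridge $[1-\gamma,1)\times[0,s)$, where $s\le s_0$ | $1+s_0-s$ |
| strip $[0,1)\times[0,s)$, with $\gamma\le s\le1-\gamma$ | $1$ |

We pass from one shape to the next by adding a row or column. It is filled in order, one fibre $\{z\}\times(\mathbb Z/n\mathbb Z)^{d-2}$ after another, vertex by vertex. The sets met in this way, with their translates and complements, are called *standard*.

By inspection, a standard set $B$ has two properties. In the second, a vertex is *interior* to a set if it and all its neighbours belong to the set.

- **(S1)** Every edge of $\partial B$ has an endpoint in one of at most $C$ coordinate hyperplanes.
- **(S2)** At least $(p(B)-C\epsilon)S$ lines contain $3\epsilon n$ vertices interior to $B$ and $3\epsilon n$ vertices interior to $V\setminus B$.

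The *sweep of height $s_0$* is a sequence $\emptyset=B_0\subset\dots\subset B_N=V$ of standard sets. Its first half runs through squares up to side $s_0$, then rectangles, then bridges, then strips up to width $\frac12$. Its second half consists of the complements of these sets in reverse order, translated by $n/2$ in the second coordinate.

For a pair $(\sigma,\sigma')$, let $\sigma^B$ equal $\sigma'$ on $B$ and $\sigma$ elsewhere. If $B$ is standard, $i\geq1$, $\sigma\in G_i$ and $\sigma'\in G_0$, then
$$\big|v(\sigma^B)-|B|/N\big|\le C\epsilon.\tag{3.1}$$

**Lemma 3.1** (Gluing). *Let $\beta\in[b-4,\ln^2n]$, let $B$ be standard, and let $i\ge1$. For every $\tau\in\mathcal X$,*
$$\sum_{\substack{\sigma\in G_i,\ \sigma'\in G_j\\ \sigma^B=\tau}}\mu_\beta(\sigma)\mu_\beta(\sigma')\le
\begin{cases}e^{C\epsilon\beta S}\mu_\beta(\tau),&j=i,\\ e^{(p(B)+C\epsilon)\beta S}\mu_\beta(\tau),&j=0.\end{cases}$$

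### 3.1. Proof of Theorem 3.1

Put $\kappa=\epsilon/(9d)$. Fix a power of two $K$ with $K^{1-1/d}\ge d/\kappa$, and then a much larger power of two $\ell$.

For $L\in\{K,\ell\}$, an *$L$-block* is a set $Lz+\{0,\dots,L\}^d$. There are $M=(n/L)^d$ of them. Blocks are *adjacent* if they share a face, and *$*$-adjacent* if they intersect. The *core* of a block consists of its vertices at distance at least $2K$ from its boundary. We take $\ell$ so large that the core of an $\ell$-block has at least $(1-\kappa)\ell^d$ vertices.

A block is *good of type $i\ge1$* if all its vertices have colour $i$, and *good of type $0$* if all its edges disagree. Otherwise it is *bad*. Adjacent good blocks share an edge, so they have the same type.

**Step 1: a chessboard bound.** Let $y_B$ count the pairs $(x,e)$ in which $x$ lies in the core of $B$, the cluster of $x$ has at least $K$ vertices, and $e$ is a disagreeing edge at $x$. This number depends only on the spins in $B$. Put
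$$g_B=\mathbf 1\{B\text{ is bad}\}\,e^{(1-2\kappa)\beta y_B/2}.$$
We claim that for every set $U$ of $L$-blocks,
$$\mu_\beta\Big(\prod_{B\in U}g_B\Big)\le\zeta^{|U|},\qquad\text{where }\zeta\to0\text{ as }q\to\infty.\tag{3.2}$$

The measure $\mu_\beta$ is reflection positive through hyperplanes of vertices, $n/L$ is even, and the functions $g_B$ are reflections of one another. The chessboard estimate [3, Theorem 5.8] therefore bounds the left side of (3.2) by $\mu_\beta(\prod_{\text{all }B}g_B)^{|U|/M}$. So it suffices to treat the set of all blocks.

Suppose every block is bad. Put $Y=\sum_By_B$ and $X=\sum_A(|\partial A|-2d)$, where $A$ runs over clusters.

For $|A|\le N/2$, the edge-isoperimetric inequality on the torus [5] gives $|\partial A|\ge2|A|^{1-1/d}$. Hence $|\partial A|-2d\ge(1-\kappa)|\partial A|$ when $K\le|A|\le N/2$.

Also $|\partial A|\ge2d+2$ when $2\le|A|\le N/2$. For $|A|\ge n$ this follows from the same inequality. For $|A|<n$, the cluster meets at least $d+1$ lines and has two boundary edges on each.

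Each bad block contains a vertex incident to both an agreeing and a disagreeing edge. Thus $\sum_{|A|\ge2}|\partial A|\ge2^{-d}M$. At most one cluster is larger than $N/2$, so with $c_0=2^{-d}/(d+1)$,
$$X+2d\ge\max\{c_0M,(1-\kappa)Y\}\ge\kappa c_0M+(1-2\kappa)Y.$$

Since $q\le e^{d\beta+4d}$, a given set of disagreeing edges has probability at most
$$\prod_Aqe^{-\beta|\partial A|/2}\le e^{4dN}e^{-\beta X/2}.$$
Summing over at most $2^{dN}$ such sets gives
$$\mu_\beta\Big(\prod_{\text{all }B}g_B\Big)\le(2e^4)^{dN}e^{\beta d-\beta\kappa c_0M/2}.$$
For large $n$ this proves (3.2), with $\zeta=(2e^4)^{d\ell^d}e^{-(b-4)\kappa c_0/4}$.

**Step 2: large components.** Let $r=\ln^2n$, and let $U^*$ be the union of the $*$-components of bad $L$-blocks that have at least $r/\ell^d$ blocks. At most $C^k$ $*$-connected sets of $k$ blocks contain a given block. Summing (3.2) over the possible values of $U^*$ gives
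$$\mu_\beta\Big(\exp\Big\{|U^*|+\tfrac{(1-2\kappa)\beta}2\sum_{B\in U^*}y_B\Big\}\Big)\le\exp\Big\{M\sum_{k\ge r/\ell^d}(C\zeta)^k\Big\}=1+o(1).\tag{3.3}$$
In particular $U^*$ is empty with probability tending to one.

**Step 3: small components.** Call the $K$-blocks *cells*. A $*$-component $A$ of bad cells is *small* if $|A|\le r$, and *large* otherwise.

A small component lifts to $\mathbb Z^d$. Its *hull* $\bar A$ consists of $A$ and the finite components of its complement, so $|\bar A|\le|A|^d$. Its *rim* is the set of cells outside $\bar A$ that are $*$-adjacent to $A$. The rim of a finite $*$-connected subset of $\mathbb Z^d$ is connected [20]. Rim cells are good, so they all have the same type.

A cell is *clear* if it is good and lies in no hull. A vertex is *clear* if all cells containing it are clear. A clear vertex has the type of those cells.

The rim of a maximal hull $\bar A$ is clear. Indeed, $A$ together with its $*$-neighbours is connected and avoids every other component $A'$. If this set met $\bar A'$, it would lie inside $\bar A'$, and then $\bar A\subsetneq\bar A'$. We deduce the following.

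**(G)** *Suppose a path of cells joins clear cells of different types and has no other clear cell. Then it has intermediate cells, and all of them lie in large components.*

To see this, suppose an intermediate cell lay in a hull, and take a maximal such hull. Following the path in both directions until it leaves this hull, we reach two rim cells. These are the ends of the path, and they have the same type, a contradiction.

Now fix a set $U$ of cells. Let $\Xi=\sum_{A\text{ small}}|\bar A\cap U|$ and $\lambda=r^{-d}$. We use $e^x\le1+2x$ on $[0,1]$, expand the product over small components, and apply (3.2):
$$\mu_\beta(e^{\lambda\Xi})\le\exp\Big\{2\lambda|U|\sum_{k\ge1}k^d(C\zeta)^k\Big\}.$$
With $\epsilon'=\epsilon^2/(d2^{d+3})$ and $q$ large, it follows that
$$\mu_\beta(\Xi\ge\epsilon'|U|)\le e^{-\lambda\epsilon'|U|/2}.\tag{3.4}$$

**Step 4: items 2 and 3.** Apply (3.4) to the cells meeting a given line, and take a union bound over lines. Together with (3.3), this shows that with probability tending to one there is no large component and every line has at most $\epsilon n$ non-clear vertices. By (G), all clear cells then have the same type. This proves item 2.

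Next apply (3.4) to all cells, and (3.3) with $L=K$. Outside an event of probability at most
$$e^{-\lambda\epsilon'M/2}+2e^{-\epsilon'M}\le e^{-d\beta S},$$
at most $2\epsilon'M$ cells are not clear. Then at most $\epsilon^2N/(4d)$ vertices are not clear, which proves item 3.

**Step 5: item 1.** We may assume $\epsilon\le s\le d$. Suppose that $m\ge s$ and that the exceptional event of item 3 just described does not occur. At most $\epsilon S/4$ lines have more than $\epsilon n$ non-clear vertices. So at least $(s-\epsilon/4)S$ lines contain clear vertices of two types.

Take such a line and a cyclic row of cells containing it. The row has at least two gaps between consecutive clear cells of different types. By (G), these gaps consist of cells of large components.

At least one end cell of each gap is monochromatic. Follow the line from that cell into the gap up to the first disagreeing edge $e$, and let $x$ be the vertex just before $e$. Then $x$ lies in a cell of the gap, and its cluster has at least $K$ vertices. In total we obtain at least $2(s-\epsilon/4)S$ distinct pairs $(x,e)$.

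By averaging, for one of the $\ell^d$ translates of the grid of $\ell$-blocks, a fraction at least $1-\kappa$ of these pairs have $x$ in the core of a block. Such a block belongs to $U^*$ for that grid. Indeed, it contains a cell of a large component. Every cell of that component contains a bad unit cube, and the $\ell$-blocks containing these cubes are bad, $*$-connected, and at least $r/\ell^d$ in number.

By (3.3), translation invariance and Markov's inequality,
$$\mu_\beta(m\ge s)\le2\ell^de^{-(1-3\kappa)(s-\epsilon/4)\beta S}+e^{-d\beta S}\le e^{-(s-\epsilon)\beta S}.\qquad∎$$

### 3.2. Proof of Lemma 3.1

We use a complementary configuration, as in the encoding argument of Jerrum and Sinclair [15]. Let $\bar\sigma$ equal $\sigma$ on $B$ and $\sigma'$ elsewhere. The map $(\sigma,\sigma')\mapsto(\sigma^B,\bar\sigma)$ is injective, and only edges of $\partial B$ contribute to
$$\Gamma=D(\sigma^B)+D(\bar\sigma)-D(\sigma)-D(\sigma').$$

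A hyperplane is a union of lines. By (S1), all but $C\epsilon S$ edges of $\partial B$ therefore have an endpoint that is of type $i$ in $\sigma$ and of type $j$ in $\sigma'$.

If $j=i$, these edges contribute nothing. So $\Gamma\le C\epsilon S$, and summing over $\bar\sigma$ gives the claim.

If $j=0$, each of these edges disagrees in $\sigma'$ and contributes at most one. So $\Gamma\le(2p(B)+C\epsilon)S$. The lines in (S2) are mixed in $\bar\sigma$. Hence the sum is at most
$$e^{(2p(B)+C\epsilon)\beta S}\,\mu_\beta(\tau)\,\mu_\beta\big(m\ge p(B)-C\epsilon\big),$$
and Theorem 3.1(1) finishes the proof. ∎

## 4. Non-decreasing $f$

In this section we optimize over the class considered in [11].

**Theorem 4.1** (The best non-decreasing $f$). *Let $d\ge2$, $\theta>1/d$ and $\delta>0$. For all large $q$, the following hold for all large powers of two $n$.*

1. *(No modification) If $\phi(u)=u$, then $t_{est}(\phi)\ge q^{(\theta-\delta)n^{d-1}}$.*
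2. *(Lower bound) Every $\phi$ satisfying Assumption 2.1 has $t_{est}(\phi)\ge q^{(1/d-\delta)n^{d-1}}$.*
3. *(Upper bound) Some $\phi$ satisfying Assumption 2.1 has $t_{est}(\phi)\le q^{(1/d+\delta)n^{d-1}}$.*

The distribution used in item 3 is essentially a mixture of Gibbs distributions, a device studied by Madras and Piccioni [18].

### 4.1. Proof of Theorem 4.1

We begin with two lemmas that are used again in Section 5. Let $\pi=\mu(\cdot\mid G_1\cup\dots\cup G_q)$. By Lemma 2.1(2) and Theorem 3.1(2), $\|\pi-\mu\|_{TV}\to0$. A *path* of configurations changes at most one spin at each step.

**Lemma 4.1.** *Let $\phi$ be arbitrary.*

1. *If a set $\mathcal B$ meets every path from $G_1$ to $\{a\ge\frac12\}$, then $1+t_{est}(\phi)\ge1/(2q\,\nu(\mathcal B))$.*
2. *Suppose $\|\nu-\mu\|_{TV}\to0$. Let $\xi_0,\dots,\xi_L$ be a random path of fixed length $L\le N^3$, with $\xi_0\sim\pi$ and $\xi_L$ independent of $\xi_0$. If the law of each $\xi_j$ is at most $R\nu$, then $t_{est}(\phi)\le N^8R$.*

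**Proof.** For item 1, let $t$ have the property in Definition 2.2. Apply it to the indicators of $\bigcup_{1\le i\le q/2}G_i$ and $\bigcup_{i>q/2}G_i$. With probability at least $4/5$ both estimates are positive. The chain has then visited two different sets $G_i$, and hence one of $q$ copies of $\mathcal B$ obtained by permuting colours.

The chain is stationary and jumps at rate at most one, so this has probability at most $q(1+t)\nu(\mathcal B)$.

For item 2, write $\mathcal M$ for the generator and $\mathcal E$ for its Dirichlet form. The probability that $(\xi_j,\xi_{j+1})=(\sigma,\tau)$ is at most $R\min\{\nu(\sigma),\nu(\tau)\}$. By the Cauchy-Schwarz inequality, every function $h$ satisfies
$$\mathrm{Var}_\pi(h)\le\mathbb E\big(h(\xi_0)-h(\xi_L)\big)^2\le2qN^7R\,\mathcal E(h,h).$$

Given $g:\mathcal X\to[0,1]$, put $F=(\pi/\nu)(g-\pi(g))$. Since $\langle F,h\rangle_\nu=\mathrm{Cov}_\pi(g,h)$, we get $\langle F,(-\mathcal M)^{-1}F\rangle_\nu\le2qN^7R$. At $t=N^8R$, the spectral theorem gives
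$$\mathbb E_\nu\Big(\frac1t\int_0^tF(X_s)\,ds\Big)^2\le\frac{4qN^7R}t\to0.$$

Moreover $\nu(|w-1|)\to0$ and $\nu(|w-\pi/\nu|)\to0$. By stationarity, $\hat g_t-\pi(g)\to0$ in probability, uniformly in $g$. Finally, $|\pi(g)-\mu(g)|\to0$ uniformly in $g$. ∎

**Lemma 4.2.** *Let $\psi>0$ be smooth on $[0,\infty)$, with $0<-(\ln\psi)'\le J$. Let $\bar\psi$ be the probability measure proportional to $\psi(D)$. Then some $\phi$ satisfying Assumption 2.1(1) has $\nu\ge\bar\psi/(2n)$ and $\|\nu-\mu\|_{TV}\to0$. If $\psi$ is log-convex, it also satisfies Assumption 2.1(2).*

**Proof.** Define
$$\Psi(k)=\Big(1-\frac1n\Big)\frac{e^{-Jk}}{Z(J)}+\frac{\psi(k)}{n\sum_\sigma\psi(D(\sigma))},\qquad T(u)=\frac{-J}{(\ln\Psi)'(u/J)}\ge1.$$
Let $\chi$ be smooth and non-decreasing, with $\chi(0)=0$ and $\chi=1$ on $[1/n,\infty)$. Take $f=\chi\cdot(T-1)$, $c=0$ and $\alpha=1$.

Then $\phi(Jk)$ is within $1/n$ of $\ln(\Psi(0)/\Psi(k))$. So $\nu=(1+O(1/n))\Psi(D)$, which gives both bounds. Sums of log-convex functions are log-convex, so in the log-convex case $T$ and $f$ are non-decreasing. ∎

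**Proof of items 1 and 2.** One step changes $a$ by at most $(2d+1)/N$. So Lemma 4.1(1) applies to
$$\mathcal B=\{\tfrac12\le a\le\tfrac12+\tfrac{2d+1}N\}.$$

Regard $V$ as a product probability space. The Efron-Stein inequality [8] bounds the variance of a function on $V$ by the sum, over directions, of its mean variance along lines. The indicator of type $1$ has variance at most $\frac14$ on a mixed line and at most $\epsilon$ on a pure one. Hence $a(1-a)\le m/4+d\epsilon$, and $m\ge1-C\epsilon$ on $\mathcal B$. Theorem 3.1(1) with $\beta=J$ now gives item 1.

Under Assumption 2.1, $\phi$ is concave with slope in $(0,1]$. Bounding $\phi$ by its tangent at $\mathcal H(\sigma)$ gives
$$\nu(\sigma)\le\mu_\beta(\sigma),\qquad\text{where }\beta=J\phi'(\mathcal H(\sigma)).$$
Summing over energy levels,
$$\nu(\mathcal B)\le(dN+1)\sup_{0\le\beta\le J}\mu_\beta(\mathcal B)\le e^{-(1-C\epsilon)bS}.$$
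Here we used Theorem 3.1(1) for $\beta\ge b-4$, and (2.1) with Lemma 2.1(1) for smaller $\beta$. Taking $\epsilon$ small gives item 2. ∎

**Proof of item 3.** The probability $\mu_\beta(v\le\frac12)$ increases with $\beta$. By Lemma 2.1 it equals $\frac12$ at some $\beta_0\in[b-4,b+4]$. Theorem 3.1(2) and colour symmetry give
$$\mu_{\beta_0}(G_0)\ge\tfrac13,\qquad\mu_\beta(G_i)\ge\tfrac1{3q}\quad\text{for }\beta\in[\beta_0,J],\ i\ge1.$$

Choose $\beta_0<\beta_1<\dots<\beta_Q=J$ with gaps at most $1/(dN)$ and $Q\le JdN+1$. Then $\mu_{\beta_{j+1}}\le e\mu_{\beta_j}$. Put
$$\psi_0(k)=\sum_{j=0}^Qe^{-\beta_jk}/Z(\beta_j).$$

Draw a uniform colour $i$. Given $i$, draw independently $\sigma_j\sim\mu_{\beta_j}(\cdot\mid G_i)$ for $0\le j\le Q$, and $\sigma'\sim\mu_{\beta_0}(\cdot\mid G_0)$. Join consecutive terms of $\sigma_Q,\dots,\sigma_0,\sigma'$ by gluing along the sweep of height $s_0$.

The resulting path has length $(Q+1)N\le N^3$. It starts from $\pi$, and its end is independent of its start. By Lemma 3.1, the probability that it is at $\tau$ at a given step is at most
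$$e^{C\epsilon bS}\,\psi_0(D(\tau))\tag{4.1}$$
before the last sweep, and at most
$$e^{(p(B)+C\epsilon)\beta_0S}\,\mu_{\beta_0}(\tau)\tag{4.2}$$
when the last sweep has reached $B$.

Take $s_0=\gamma$, so that $p(B)\le1+C\epsilon$ throughout. Apply Lemma 4.2 to the log-convex function $\psi_0$. Then Lemma 4.1(2) holds with $R=e^{(1+C\epsilon)bS}$. ∎

**Remark 4.1** (The logarithmic schedule). The November 2021 version of [11] states, in Theorem 6.3(1), a polynomial mixing time for this model with $d=2$, $f(x)=x^2$ and a logarithmically decreasing penalty $\alpha_t$. That statement cannot hold in our parameter range.

Let $\phi_t$ be the transformation at time $t$, and put $u_t=q^{-N}\exp\{\phi_t(\max\mathcal H)-\phi_t(\mathcal H)\}$. This measure is invariant for the generator at time $t$, and it is non-decreasing in $t$. It therefore dominates the law of the chain started from the uniform distribution. By Lemma 2.1(1) with $\beta=0$,
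$$\mathbb P\big(v(X_t)\le\tfrac34\big)\le q(2/e)^{dN}e^{c+2/\sqrt{\alpha_t}}.$$
For bounded $c$, mixing thus requires $\alpha_t=O(N^{-2})$. That schedule needs time $\exp(\Omega(N^2))$ to get there.

## 5. Arbitrary functions of the energy

We now remove Assumption 2.1. Every $\nu$ in Definition 2.1 is a mixture of uniform distributions on energy levels, so we need an estimate that holds on each level separately. Put
$$I(v)=\min\{2\sqrt v,1\}.$$

**Theorem 5.1** (Cost of mixed lines at fixed energy). *Let $k\le0.6\,dN$ be an attained value of $D$, and let $\Delta>0$. Among the configurations with $D=k$, the fraction with $m\ge I(v)+\Delta$ is at most $e^{-(\Delta-C\sqrt\epsilon)bS}$.*

In the plane this yields the exact exponent.

**Theorem 5.2** (The best transformation in the plane). *Let $d=2$, $\theta>1/2$ and $\delta>0$. For all large $q$, the following hold for all large powers of two $n$.*

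1. *(Lower bound) Every function $\phi$ has $t_{est}(\phi)\ge q^{(1/8-\delta)n}$.*
2. *(Upper bound) Some $\phi$ satisfying Assumption 2.1(1) has $t_{est}(\phi)\le q^{(1/8+\delta)n}$.*

In higher dimensions we obtain the correct order, but not the exact exponent.

**Theorem 5.3** (Torpid sampling in every dimension). *Let $d\ge2$ and $\theta>1/d$. For all large $q$ and all large powers of two $n$, every function $\phi$ satisfies*
$$t_{est}(\phi)\ge q^{10^{-6}n^{d-1}/d}.$$

**Remark 5.1.** The lower bounds come from one set $\mathcal B$ that is rare on every energy level. They therefore also bound the rate of passage between ordered phases for any stationary process that changes single spins at bounded rate and whose marginal is a function of the energy. Examples are simulated tempering with arbitrary weights, each replica in parallel tempering, and non-reversible lifts of these chains.

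### 5.1. Proof of Theorem 5.1

We may assume $C\sqrt\epsilon\le\Delta\le d$. Every mixed line contains an endpoint of a disagreeing edge, so the fraction is zero when $k<8d^2$. Otherwise put $k'=k-8d^2$ and $v=k/(dN)$.

By Lemma 2.1, some $\beta\in[b-4,\ln^2n]$ has $\mu_\beta(D\le k')=\frac12$. We shall prove that
$$\mu_\beta(D=k)\ge e^{-(I(v)+C\sqrt\epsilon)\beta S}.\tag{5.1}$$
Dividing the bound of Theorem 3.1(1) by (5.1), and using $\beta\ge(1-\epsilon)b$, then proves the theorem.

**Step 1: approaching the level.** By Theorem 3.1(2) and colour symmetry, the set $A=G_1\cap\{D\le k'\}$ has probability at least $1/(5q)$. So does at least one of $G_1\cap\{D>k'\}$ and $G_0$. Call this second set $A'$. We choose an increasing sequence of standard sets as follows.

- If $A'\subseteq G_1$, take any sweep.
- If $A'=G_0$ and $v\le\frac14$, take squares growing from $\emptyset$ to relative volume $v+C\epsilon$.
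- If $A'=G_0$ and $v>\frac14$, take strips growing from width $\frac18$ to width $\frac34$.

In the last two cases $p(B)\le I(v)+C\sqrt\epsilon$ along the sequence.

Let $(\sigma,\sigma')\in A\times A'$. In each case $D(\sigma^B)$ starts at or below $k'$ and ends above it; in the last two cases this uses (3.1). Each step changes it by at most $2d$. So for some $B$ in the sequence,
$$k'-2d<D(\sigma^B)\le k'.\tag{5.2}$$

This $\sigma^B$ has a line with at least $(1-3\epsilon)n$ vertices of type $1$. In the first case, take a line that contains only boundedly many endpoints of edges of $\partial B$. In the other cases, take a line at distance at least two from $B$.

Let $\mathcal T$ be the set of configurations that satisfy (5.2) and have such a line. Summing Lemma 3.1 over $\tau\in\mathcal T$ and over $B$ gives
$$(5q)^{-2}\le(N+1)\,e^{(I(v)+C\sqrt\epsilon)\beta S}\mu_\beta(\mathcal T).\tag{5.3}$$

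**Step 2: hitting the level.** Since $\epsilon$ is small, each $\tau\in\mathcal T$ has a segment of $30d^2$ consecutive vertices of type $1$.

Giving one of them colour $2$ raises $D$ by $2d$. Giving two adjacent ones colours $2$ and $3$ raises $D$ by $4d-1$. These two numbers are coprime, and every integer at least $8d^2$ is a non-negative integer combination of them. Separated changes of these two kinds along the segment therefore bring $D$ exactly to $k$.

The original $\tau$ can be recovered from the result and the position of the segment. So this map is at most $dN$-to-one, and
$$\mu_\beta(D=k)\ge e^{-C\beta}\mu_\beta(\mathcal T)/(dN).$$
With (5.3), this gives (5.1). ∎

Define
$$\mathcal B_\Delta=\{a\le0.6,\ m\ge I(a)+\Delta\}.$$
Since $v\le a$ and $I$ is non-decreasing, Theorem 5.1 shows that for every $\phi$,
$$\nu(\mathcal B_\Delta)\le e^{-(\Delta-C\sqrt\epsilon)bS}.\tag{5.4}$$

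### 5.2. Proof of Theorem 5.2

Let $A\subseteq V$ be a set for which every pure line is either *empty*, with at most $\epsilon n$ vertices in $A$, or *full*, with at most $\epsilon n$ vertices outside $A$. We use these two words only for pure lines. Let $x$ and $y$ be the fractions of columns and of rows that are mixed or full.

The empty rows and columns together contain at most $2\epsilon N$ vertices of $A$, so
$$|A|/N\le xy+2\epsilon.\tag{5.5}$$
A vertex where a full row meets an empty column is exceptional for one of the two lines. Hence
$$(\text{fraction of full rows})\cdot(\text{fraction of empty columns})\le2\epsilon,\tag{5.6}$$
and the same holds with rows and columns exchanged.

**Proof of item 1.** Let $A$ be the set of vertices not of type $1$. Follow a path from $G_1$ to $\{a\ge\frac12\}$. Stop it when $\max(x,y)\ge1-\sqrt\epsilon$ or $a\ge\frac12$ first holds.

Initially $x=y=0$, and each step changes them by at most $3/n$. At the stopping time, at least a fraction $\sqrt\epsilon/2$ of the rows and of the columns are therefore empty. By (5.6),
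$$m\ge x+y-8\sqrt\epsilon.$$

If $\max(x,y)\ge1-\sqrt\epsilon$, then (5.5) gives
$$m\ge1+a-C\sqrt\epsilon\ge I(a)+\tfrac14-C\sqrt\epsilon.$$
If $a\ge\frac12$, then (5.5) gives $m\ge\sqrt2-C\sqrt\epsilon\ge I(a)+\frac14$.

So every such path meets $\mathcal B_\Delta$ with $\Delta=\frac14-C\sqrt\epsilon$. Since $e^{bS/4}=q^{n/8}$, the claim follows from (5.4) and Lemma 4.1(1). ∎

**Proof of item 2.** Put
$$W(v)=\min\{4v,\,1,\,4(1-v)\}.$$
We first show that
$$\mu_{\beta_0}\big(e^{\beta_0nW(v)}\big)\le e^{C\sqrt\epsilon\,bn}.\tag{5.7}$$

Let $A$ now be the set of vertices of type $0$. We claim that $m\ge W(|A|/N)-C\sqrt\epsilon$. We may assume $m<1-4\sqrt\epsilon$, so that more than a fraction $4\sqrt\epsilon$ of the rows and of the columns are pure. Since $W$ is symmetric, we may replace $A$ by its complement and assume that at least a fraction $2\sqrt\epsilon$ of the rows are empty.

By (5.6), the fraction of full columns is at most $\sqrt\epsilon$. So the fraction of empty columns is at least $3\sqrt\epsilon$, and the fraction of full rows is at most $\sqrt\epsilon$. By (5.5),
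$$m\ge x+y-2\sqrt\epsilon\ge2\sqrt{|A|/N}-C\sqrt\epsilon\ge W(|A|/N)-C\sqrt\epsilon.$$

Outside the event in Theorem 3.1(3), $v$ is within $\epsilon$ of the density of type $0$. There we have $W(v)\le m+C\sqrt\epsilon$. Summing Theorem 3.1(1) over the $2n+1$ values of $m$, and using $W\le1$ on the exceptional event, proves (5.7).

Now take
$$\psi(k)=\psi_0(k)+\frac{\exp\{-\beta_0k+\beta_0nW(k/2N)\}}{Z(\beta_0)},$$
with the two corners of $W$ smoothed on a scale $1/N$. The smoothing changes $\psi$ by a factor $1+o(1)$.

Minus the logarithmic derivative of the last term lies between $\beta_0(1-2/n)$ and $\beta_0(1+2/n)$, and hence in $(0,J]$. So Lemma 4.2 applies. By (5.7), the resulting distribution satisfies
$$\nu(\tau)\ge e^{-C\sqrt\epsilon\,bn}\Big(\psi_0(D(\tau))+e^{\beta_0nW(v(\tau))}\mu_{\beta_0}(\tau)\Big).\tag{5.8}$$

We use the random path of Section 4.1, now with height $s_0=\frac14$. Every set $B$ of this sweep satisfies
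$$p(B)\le W(|B|/N)+\tfrac14+C\epsilon.\tag{5.9}$$
The four kinds of shape are checked as follows, and the second half of the sweep follows by symmetry.

- For squares, $2s\le4s^2+\frac14$.
- For rectangles, $s+\frac14=W(s/4)+\frac14$.
- For bridges, $p\le\frac54+C\epsilon$ and $W\ge1-C\epsilon$.
- For strips, $p$ and $W$ both equal $1$ up to $C\epsilon$.

Combining (4.1), (4.2), (3.1), (5.8) and (5.9), Lemma 4.1(2) holds with $R=e^{(1/4+C\sqrt\epsilon)bn}$. Taking $\epsilon$ small finishes the proof. ∎

### 5.3. Proof of Theorem 5.3

Put $\Delta=10^{-5}$. By (5.4) and Lemma 4.1(1), it suffices to show that every path from $G_1$ to $\{a\ge\frac12\}$ meets $\mathcal B_\Delta$. In this proof, $\eta$ denotes errors that vanish as $n\to\infty$ and then $\epsilon\to0$.

Let $A$ be the set of vertices not of type $1$. For a direction $j$, let $a_t$ be the density of $A$ in the hyperplane $\{x_j=t\}$. Put
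$$u_t=\min(a_t,1-a_t),\qquad\rho_j=\mathbb E\,u_t,$$
where $t$ is uniform. Thus $\rho_j$ measures the distance from $A$ to a union of hyperplanes.

**Step 1.** *If $a=\frac12+o(1)$ and $m\le1+\Delta$, then $\rho_j\le6\Delta$ for some $j$.*

This is a statement of Friedgut-Kalai-Naor type [13], and we prove it directly. Let $h=2\cdot\mathbf 1_A-1$, with Hoeffding decomposition $h=\sum_{T\subseteq\{1,\dots,d\}}h_T$.

The sum $\sum_T|T|\,\|h_T\|_2^2$ is the sum, over directions, of the mean variance of $h$ along lines. It is therefore at most $m+4d\epsilon$. Since $\mathrm{Var}(h)=1-o(1)$,
$$\sum_{|T|\ge2}\|h_T\|_2^2\le\Delta+\eta.$$

For $0\le j\le d$, put $X=\mathbb E[h\mid x_1,\dots,x_j]$ and $Y=\mathbb E[h\mid x_{j+1},\dots,x_d]$. These are independent, bounded by one, and have mean $o(1)$. Also $\|h-X-Y\|_2^2\le\Delta+\eta$. Using $h^2=1$,
$$2\|X\|_2^2\|Y\|_2^2=\mathbb E\big[((X+Y)^2-h^2)XY\big]+o(1)\le3\sqrt\Delta\,\|X\|_2\|Y\|_2+\eta.$$

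So $\|X\|_2^2\|Y\|_2^2\le\frac94\Delta+\eta$. The larger of the two factors is at least $0.49$, so the smaller is at most $5\Delta$.

Take the least $j$ for which $\|X\|_2^2>5\Delta$. Then $\sum_{i<j}\|h_{\{i\}}\|_2^2$ and $\sum_{i>j}\|h_{\{i\}}\|_2^2$ are both at most $5\Delta$. Hence
$$1-11\Delta-\eta\le\|h_{\{j\}}\|_2^2\le\mathbb E|2a_t-1|=1-2\rho_j,$$
which proves Step 1.

**Step 2.** *If $0.19\le a\le0.51$ and $\rho_j\le11\Delta$, then $m\ge1+\rho_j-\eta$.*

Let $m_j$ be the fraction of lines in direction $j$ that are mixed. In each hyperplane, call the smaller of $A$ and its complement the *minority*, breaking ties arbitrarily.

The fraction of hyperplanes in which $A$ is the majority is within $\rho_j$ of $a$. So a pure line in direction $j$ lies in the minority in at least a fraction $0.18-\epsilon$ of the hyperplanes. At most a fraction $0.011$ of the hyperplanes have $u_t>0.01$. Counting minority vertices in the remaining hyperplanes gives
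$$1-m_j\le7\,\mathbb E[u_t;\ u_t\le0.01].\tag{5.10}$$

Entropy on a product space is at most the sum, over directions, of the mean entropy along lines [8]. We apply this to the indicator of the minority in each hyperplane. Its entropy is $u_t\ln(1/u_t)$. Its entropy along a line is at most $1/e$ in general, and at most $\epsilon\ln(1/\epsilon)$ on a pure line. Therefore
$$m-m_j\ge e\,\mathbb E[u_t\ln(1/u_t)]-\eta\ge\rho_j+7\,\mathbb E[u_t;\ u_t\le0.01]-\eta.$$
The last inequality uses $e\ln(1/u)\ge1$ for $u\le\frac12$, and $e\ln(1/u)\ge8$ for $u\le0.01$. Combining this with (5.10) proves Step 2.

**Step 3.** Consider a path from $G_1$, and the first time at which $a\ge\frac12$. If $m\ge1+\Delta$ at this time, the path is in $\mathcal B_\Delta$. Otherwise Step 1 gives a direction $j$ with $\rho_j\le6\Delta$.

Go back to the last earlier time at which $\rho_j\ge10\Delta$ or $a\le\frac15$. Such a time exists because $a\le\epsilon$ on $G_1$. One step changes $a$ and $\rho_j$ by $o(1)$, so Step 2 applies at that time.

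If $\rho_j\ge10\Delta$, then $m-I(a)\ge10\Delta-\eta\ge\Delta$. If $a\le\frac15$, then $m-I(a)\ge1-2/\sqrt5-\eta\ge\Delta$. In both cases the path meets $\mathcal B_\Delta$. ∎
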